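# Lens Depth for Symmetric Populations: Exact Recovery of the Center from Ordinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we can only ask which of three items is the most central. A natural estimate of the center of a population is the item named most often, and this estimate targets the maximizer of the *lens depth*. Kleindessner and von Luxburg (2017) found an error in the published proofs that this depth, and the related spherical and $\beta$-skeleton depths, peak at a center of symmetry. In this paper we establish the missing guarantees. We show that (i) all of these depths are uniquely maximized at the center of every even log-concave density, in every dimension and every norm, and (ii) for Euclidean distance, the same holds for every spherically symmetric distribution in two or more dimensions, whatever its tails. For the spherical depth we extend (ii) to all elliptical distributions. It follows that the center can be learned consistently from noisy ordinal answers. We also prove that the original claim is false for every $\beta$, even for unimodal densities, and that for $\beta>2+\sqrt2$ it is false even for elliptical distributions.

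## 1 INTRODUCTION

People often find it easier to compare distances than to measure them. Many crowdsourced data sets therefore consist of ordinal statements, such as "among $A$, $B$ and $C$, item $A$ is the most central." A basic task is to find the most typical item from such statements (Heikinheimo and Ukkonen, 2013). Kleindessner and von Luxburg (2017) select the item that is called central most frequently. They observe that this frequency estimates the lens depth of Liu and Modarres (2011).

The method is justified only if the deepest point is the center. Maximality at a center of symmetry is one of the standard axioms for a depth (Zuo and Serfling, 2000). It was claimed for the spherical depth by Elmore et al. (2006), for the lens depth by Liu and Modarres (2011), and for the $\beta$-skeleton depths, which include both, by Yang (2014). Kleindessner and von Luxburg found the same error in all three proofs and left the question open. Geenens et al. (2023) later exhibited symmetric distributions whose lens depth peaks away from the center. Symmetry alone is thus not enough, and to our knowledge the property has not been proved even for correlated Gaussians.

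We first settle the question for even log-concave densities. Every $\beta$-skeleton depth is uniquely maximized at the center and is non-increasing along rays from it. The comparisons may be made in any norm, which need not be known or related to the shape of the density.

We then remove all conditions on the tails. For Euclidean comparisons, every $\beta$-skeleton depth recovers the center of every spherically symmetric distribution. The spherical depth also recovers the center of every elliptical distribution. These distributions may be multimodal and need not have moments or a density.

Two counterexamples show where the guarantees end. Table 1 summarizes the results.

| Population | $\beta=1$ (spherical) | $\beta=2$ (lens) | $\beta>2+\sqrt2$ | Theorem |
|---|---|---|---|---|
| Even and log-concave | yes | yes | yes | 5 |
| Spherically symmetric | yes | yes | yes | 6 |
| Elliptically symmetric | yes | open | no | 7, 10 |
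| Even and unimodal | no | no | no | 9 |

*Table 1: Is the Euclidean $\beta$-skeleton depth always maximized at the center? In every "yes" entry the maximizer is unique for $d\ge2$.*

**Related work.** The closest results are those of Kleindessner and von Luxburg (2017) and Geenens et al. (2023). The latter plot the lens depth for a mixture of two normals and for two normals truncated to non-convex sets. Our first counterexample is proved analytically, covers every $\beta$, and has a density with convex superlevel sets. Francisci et al. (2023) study the stationary points and modes of localized depths, whereas our statements concern global maximizers. Lyu and Zhou (2026) analyze a different comparison-based score. For elliptical data they use the Mahalanobis distance of the population itself, an alignment that Theorems 5 and 7 do not assume.

Our proof for log-concave densities adapts the argument of Anderson (1955), which combines even symmetry with the Brunn–Minkowski inequality. Our proofs for arbitrary tails pair the two ends of a chord, as in Newton's proof of the shell theorem.

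## 2 PRELIMINARIES

We begin by defining the depths and the populations that we study. Throughout, $X$ and $Y$ are independent draws from a distribution $P$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm in which items are compared.

### 2.1 Lens depth and its relatives

An item $x$ is the most central of $\{x,y,y'\}$ if it lies opposite the longest side of their triangle, that is, if $\max(\|x-y\|,\|x-y'\|)\le\|y-y'\|$. The set of such $x$ is the case $\beta=2$ of the following definition.

**Definition 1.** (Skeleton depth.) Let $1\le\beta<\infty$. For $\delta\in\mathbb R^d$, let
$$L(\delta)=\{v:\ \|v-(\beta-1)\delta\|\le\beta\|\delta\|,\ \ \|v+(\beta-1)\delta\|\le\beta\|\delta\|\}.$$
The region spanned by the points $m+\delta$ and $m-\delta$ is $\Lambda(m+\delta,m-\delta)=m+L(\delta)$. The $\beta$-skeleton depth is
$$D_\beta(x)=\Pr\big(x\in\Lambda(X,Y)\big).$$
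We call $D_1$ the spherical depth and $D_2$ the lens depth.

The set $L(\delta)$ is compact, convex and symmetric about the origin. It contains the ball $\{\|v\|\le\|\delta\|\}$, and $L(\rho\delta)=\rho L(\delta)$ for $\rho\ge0$.

**Remark 2.** Suppose the norm is Euclidean, and put $\kappa=1-1/\beta\in[0,1)$. With $a=X-x$ and $b=Y-x$, expanding the squares gives
$$x\in\Lambda(X,Y)\iff a\cdot b\le\kappa\min(|a|^2,|b|^2).\tag{1}$$

### 2.2 Assumptions on the population

**Definition 3.** (Symmetries.) A density $p$ is *even* about $\mu$ if $p(\mu+v)=p(\mu-v)$ for all $v$. A random vector $U$ is *spherical* if its law is invariant under all orthogonal maps. The distribution $P$ is *elliptically symmetric* about $\mu$ if it is the law of $\mu+M^{1/2}U$, with $U$ spherical and $M$ positive definite. It is *spherically symmetric* about $\mu$ if we can take $M=I$.

**Definition 4.** (Shape constraints.) A density $p$ is *log-concave* if $\log p:\mathbb R^d\to[-\infty,\infty)$ is concave. It is *unimodal* if every set $\{p\ge s\}$ is convex.

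We use the Brunn–Minkowski inequality in the following form (Schneider, 2014, Theorem 7.1.1). For nonempty compact convex sets $A,B\subset\mathbb R^n$ and $\lambda\in(0,1)$,
$$\operatorname{vol}(\lambda A+(1-\lambda)B)^{1/n}\ge\lambda\operatorname{vol}(A)^{1/n}+(1-\lambda)\operatorname{vol}(B)^{1/n}.\tag{2}$$
If $A$ and $B$ have the same positive volume and equality holds, then $B$ is a translate of $A$.

## 3 EXACT RECOVERY FOR LOG-CONCAVE POPULATIONS

Here the norm is arbitrary, and the only symmetry we assume is evenness.

### 3.1 Theoretical statement

The set of pairs whose region contains a given point is not convex. It becomes convex once we fix the direction of the line through the pair, and this observation drives the proof.

**Theorem 5** (Exact Recovery under Even Symmetry). *Let $P$ have a log-concave density that is even about $\mu$. Then for every $d\ge1$, every norm and every $\beta\ge1$, the depth $D_\beta$ is non-increasing along each ray from $\mu$, and $\mu$ is its unique maximizer.*

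*Proof.* Take $\mu=0$, and let $p$ be the upper semicontinuous version of the density. Its maximum is $p(0)$. For $0<s<p(0)^2$, the set
$$S_s=\{(y,y'):p(y)p(y')\ge s\}$$
is compact and convex, with the origin in its interior. It is invariant under swapping $y$ and $y'$ and under negating either one.

Substitute $(y,y')=(m+\rho u,m-\rho u)$, with $|u|=1$ and $\rho\ge0$. The Jacobian is $2^d\rho^{d-1}$, and we write $\rho^{d-1}$ as the volume of the cube $[0,\rho]^{d-1}$. The layer-cake formula then gives
$$D_\beta(x)=2^d\int_0^{p(0)^2}\!\!\int_{|u|=1}\operatorname{vol}A_{s,u}(x)\,du\,ds,\tag{3}$$
where $A_{s,u}(x)\subset\mathbb R^{2d}$ is the compact set of triples $(m,\rho,w)$ satisfying
$$\rho\ge0,\qquad(m+\rho u,m-\rho u)\in S_s,\qquad m-x\in\rho L(u),\qquad w\in[0,\rho]^{d-1}.\tag{4}$$

Fix $s$ and $u$, and drop the subscripts. The reflection $m\mapsto-m$ sends $(y,y')$ to $(-y',-y)$. It therefore maps $A(x)$ onto $A(-x)$, and these sets have equal volume. The constraints in eq. (4) are jointly convex in $(x,m,\rho,w)$, so
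$$\tfrac{1+t}2A(x)+\tfrac{1-t}2A(-x)\subset A(tx),\qquad0\le t<1.\tag{5}$$
By eq. (2), $\operatorname{vol}A(tx)\ge\operatorname{vol}A(x)$; this is trivial if $A(x)$ is empty. Integrating in eq. (3) proves monotonicity along rays.

It remains to prove uniqueness. Fix $x\ne0$ and $s$. The set $T=\{y:(y,0)\in S\}$ is compact and convex, with the origin in its interior. Let $y_u$ be its boundary point in direction $u$. The set of directions with
$$y_u+x\notin T\tag{6}$$
is open in the unit sphere and contains $x/|x|$, so it has positive measure. By eq. (3), it suffices to show that $\operatorname{vol}A(x)<\operatorname{vol}A(0)$ for each such $u$.

Suppose instead that the two volumes are equal. They are positive, because $A(0)$ has nonempty interior. By eq. (5) with $t=0$, equality holds in eq. (2) for $A(x)$ and $A(-x)$. Hence $A(-x)=A(x)-2v$ for some $v\in\mathbb R^{2d}$. Eq. (5) now reads $A(x)-v\subset A(0)$. These convex bodies have the same volume, so
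$$A(x)=A(0)+v.\tag{7}$$

We next identify $v$. The sets $A(x)$ and $A(-x)$ have the same range of $\rho$, so the $\rho$-coordinate of $v$ is zero. Since $0\in A(0)$, we also have $v\in A(x)$. Setting $\rho=0$ in eq. (4) then forces $v=(x,0,0)$.

The point $(y_u/2,\,|y_u|/2,\,0)$ lies in $A(0)$ and represents the pair $(y_u,0)$. Translating it by $v$ gives $(y_u+x,\,x)\in S$. By symmetry $(y_u+x,\,-x)\in S$, and by convexity $(y_u+x,\,0)\in S$. This contradicts eq. (6). ∎

### 3.2 Illustrative examples

**Correlated features.** The theorem covers every nondegenerate Gaussian, every invertible affine image of independent Laplace or logistic variables, and the uniform distribution on every centrally symmetric convex body.

**Unknown notion of similarity.** Annotators may weight features unequally, or combine them in an $\ell_1$ or $\ell_\infty$ fashion. Such choices change the depth function, but they leave its maximizer at $\mu$.

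## 4 EXACT RECOVERY FOR ARBITRARY TAILS

The previous argument breaks down for heavy tails. For the standard Cauchy density, for instance, $p(m+\delta)p(m-\delta)$ is bimodal in $m$ once $|\delta|>1$. We now use rotational symmetry in place of log-concavity. In this section the norm is Euclidean and $d\ge2$.

### 4.1 Theoretical statements

**Theorem 6** (Exact Recovery under Spherical Symmetry). *If $P$ is spherically symmetric about $\mu$, then $\mu$ is the unique maximizer of $D_\beta$ for every $\beta\ge1$.*

*Proof.* Take $\mu=0$ and $x\ne0$. The claim is trivial if $P$ is a point mass. Otherwise, condition on $|X|$ and $|Y|$. If either is zero, then $0\in\Lambda(X,Y)$ with certainty. Both are positive with positive probability, and $\Lambda$ is symmetric in its arguments. It therefore suffices to prove
$$\Pr(x\in\Lambda(X,Y))<\Pr(0\in\Lambda(X,Y))\tag{8}$$
when $X$ and $Y$ are uniform on centered spheres of radii $s$ and $r$, with $s\ge r>0$.

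Let $F$ be the distribution function of one coordinate of a uniform unit vector. Its density on $(-1,1)$ is $f(v)\propto(1-v^2)^{(d-3)/2}$. By eq. (1), the right side of eq. (8) equals $F(\kappa r/s)$.

To bound the left side, we keep only the constraint $a\cdot b\le\kappa|b|^2$. With $u=b/|b|$, this constraint reads $X\cdot u\le\kappa\,Y\cdot u+(1-\kappa)\,x\cdot u$. Thus
$$\Pr(x\in\Lambda(X,Y))\le\mathbb E\,F\!\left(\frac{\kappa\,Y\cdot u+(1-\kappa)\,x\cdot u}{s}\right).\tag{9}$$
If $|x|\ge r$, then $x\cdot u<0$ almost surely, while $Y\cdot u\le r$. Since $0\le\kappa r/s<1$, eq. (8) follows.

Now suppose $|x|<r$. We condition on the line through $x$ and $Y$, that is, on the pair $\{u,-u\}$. Put
$$c=\sqrt{r^2-|x|^2+(x\cdot u)^2},\qquad\eta=|x\cdot u|/c,\qquad q=c/s.$$
Almost surely $0<\eta<1$, $c\le r$ and $0<q\le1$. By Lemma 11 in the appendix, $Y\cdot u=c$, and $x\cdot u$ takes the values $\eta c$ and $-\eta c$ with probabilities proportional to $(1-\eta)^{d-1}$ and $(1+\eta)^{d-1}$.

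Write $v_\pm(\xi)=\kappa\pm(1-\kappa)\xi$. The argument of $F$ in eq. (9) is then $qv_\pm(\eta)$. Hence the conditional expectation in eq. (9), minus $F(q\kappa)$, is a positive multiple of
$$\int_0^\eta\Big[(1-\eta)^{d-1}f(qv_+(\xi))-(1+\eta)^{d-1}f(qv_-(\xi))\Big]d\xi.\tag{10}$$

We claim that the integrand is negative. Note that $|v_-|\le v_+<1$. If $d\ge3$, then $f(qv_+)\le f(qv_-)$ and the claim follows. If $d=2$, then
$$\frac{f(qv_+)^2}{f(qv_-)^2}=\frac{1-q^2v_-^2}{1-q^2v_+^2}\le\frac{1-qv_-}{1-qv_+}\le\frac{1-v_-}{1-v_+}=\frac{1+\xi}{1-\xi}<\Big(\frac{1+\eta}{1-\eta}\Big)^2,$$
and the claim follows again. The conditional expectation is therefore strictly less than $F(\kappa c/s)\le F(\kappa r/s)$. This proves eq. (8). ∎

For an elliptical population, the geometry of the data no longer matches that of the comparisons. Our next theorem handles this mismatch by induction on the dimension.

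**Theorem 7** (Exact Recovery under Elliptical Symmetry). *If $P$ is elliptically symmetric about $\mu$, then $\mu$ is the unique maximizer of the spherical depth $D_1$.*

*Proof.* Write $X=\mu+M^{1/2}U$, $Y=\mu+M^{1/2}V$ and $x=\mu-M^{1/2}z$. By eq. (1), $x\in\Lambda(X,Y)$ exactly when $(U+z)^\top M(V+z)\le0$. As in the previous proof, we may condition on positive values of $|U|$ and $|V|$. The bilinear form then vanishes with probability zero, so the conditional depth is $(1-\Psi)/2$, where
$$\Psi=\mathbb E\operatorname{sgn}\big((U+z)^\top M(V+z)\big).$$
If $z=0$, then $\Psi=0$ by the symmetry $U\mapsto-U$. The theorem therefore follows from this claim.

> *For independent spherical vectors $U,V\in\mathbb R^d$, not necessarily with the same law, and for every positive-definite $M$ and every $z$, we have $\Psi\ge0$. The inequality is strict if $d\ge2$ and $z\ne0$.*

If $d=1$, then $\Psi=\mathbb E\operatorname{sgn}(U+z)\cdot\mathbb E\operatorname{sgn}(V+z)$. Each factor is zero or has the sign of $z$, so $\Psi\ge0$.

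Let $d\ge2$ and $z\ne0$. After rotating and rescaling, we may take $z=e_1$. Condition on $|U|=r$ and on $|V|$. Almost surely $\alpha=U_1+1$ is nonzero, and we can write $U+e_1=\alpha\,(1,W)$ with $W\in\mathbb R^{d-1}$. Define a signed measure on $\mathbb R^{d-1}$ by
$$\nu(E)=\mathbb E\big[\operatorname{sgn}(\alpha)\,\mathbf 1\{W\in E\}\big].$$
It is invariant under orthogonal maps. We now check that it is nonnegative and nonzero, with connected support.

- If $r\le1$, then $\alpha>0$ almost surely and $\nu$ is the law of $W$. Its support is the closure of a continuous image of the connected set $\{|U|=r\}\setminus\{-e_1\}$.
- If $r>1$, apply Lemma 11 with $x=-e_1$. The direction $u$ of $U+e_1$ has density proportional to $(c+u_1)^{d-1}/c$, where $c$ is even in $u$. The directions $u$ and $-u$ give the same $W$, and the one with $u_1>0$ has the larger density. So $\nu$ has a positive density on all of $\mathbb R^{d-1}$.

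Define $\nu'$ from $V$ in the same way. Let $Z$ and $Z'$ be independent, with laws proportional to $\nu$ and $\nu'$. They are spherical in $\mathbb R^{d-1}$. By the independence of $U$ and $V$, $\Psi$ is a positive multiple of $\mathbb E\operatorname{sgn}\big((1,Z)^\top M(1,Z')\big)$.

Write $M=\begin{pmatrix}M_{11}&\ell^\top\\ \ell&B\end{pmatrix}$ and $z'=B^{-1}\ell$. Completing the square gives
$$(1,Z)^\top M(1,Z')=\gamma+G,\qquad G=(Z+z')^\top B(Z'+z'),$$
where the Schur complement $\gamma=M_{11}-\ell^\top B^{-1}\ell$ is positive. The induction hypothesis applies to $G$, so
$$\mathbb E\operatorname{sgn}(\gamma+G)\ge\mathbb E\operatorname{sgn}(G)\ge0.\tag{11}$$

Suppose the left side of eq. (11) were zero. Then $\Pr(-\gamma\le G\le0)=0$, and $G$ would be positive or below $-\gamma$ with probability one half each. But $G$ is a continuous function of $(Z,Z')$, whose support is connected. The support of $G$ is therefore an interval, and it would contain $(-\gamma,0)$. This contradiction proves strictness. ∎

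### 4.2 Illustrative examples

**Heavy tails.** The lens depth recovers the center of every isotropic Student-t distribution, including the Cauchy. The spherical depth does so for every scale matrix.

**An empty center.** If $P$ is uniform on a circle, then the lens depth has its unique maximum $F(1/2)=2/3$ at the center, although no data lie nearby.

## 5 RECOVERY FROM NOISY ANSWERS

We return to the estimator of Kleindessner and von Luxburg (2017). Let $X_1,\dots,X_n$ be independent draws from $P$. We query $N$ triples of distinct items, chosen independently and uniformly. Independently for each query, the answer is correct with probability $1-\theta$ and names each wrong item with probability $\theta/2$. The score of an item is the fraction of its queries in which it is named (zero if it has none). Let $\hat X$ be an item with the highest score.

**Corollary 8.** *Suppose that $P$ and the norm satisfy the assumptions of Theorem 5 or Theorem 6, and that $P$ has a density and has $\mu$ in its support. If $\theta<2/3$ is fixed, $n\to\infty$ and $N/(n\log n)\to\infty$, then $\hat X\to\mu$ in probability.*

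*Proof.* Since $P$ has a density, ties between distances have probability zero. By dominated convergence, $D_2$ is continuous and vanishes at infinity.

Let $\phi_i$ be the fraction of all triples containing item $i$ in which it is the most central. Given $X_i$, this is a U-statistic with mean $D_2(X_i)$. It deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\lfloor(n-1)/2\rfloor\epsilon^2)$ (Hoeffding, 1963).

By Chernoff's bound, every item appears in at least $N/n$ queries, except with probability $ne^{-2N/(3n)}$. Given the data and the indices of the queries containing $i$, the events that $i$ is named are independent, each with probability $\theta/2+(1-3\theta/2)\phi_i$.

Hoeffding's inequality and a union bound now show that all scores are uniformly within $o_P(1)$ of $\theta/2+(1-3\theta/2)D_2(X_i)$. Since $\mu$ is in the support, $\max_iD_2(X_i)\to D_2(\mu)$. Hence $D_2(\hat X)\to D_2(\mu)$ in probability. A continuous function that vanishes at infinity and has a unique, positive maximum stays bounded away from that maximum outside each neighborhood of the maximizer. The corollary follows. ∎

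## 6 FAILURES OF RECOVERY

We now examine what happens when the assumptions are weakened. Both examples lie in the Euclidean plane and mix two distributions at very different scales. For distributions $Q$ and $Q'$, write $D_{QQ'}(x)=\Pr(x\in\Lambda(X,Y))$, with $X\sim Q$ and $Y\sim Q'$ independent. If $P=(1-\varepsilon)Q+\varepsilon Q'$, then
$$D_\beta=(1-\varepsilon)^2D_{QQ}+2\varepsilon(1-\varepsilon)D_{QQ'}+\varepsilon^2D_{Q'Q'}.\tag{12}$$
Limits are taken as $\sigma\to\infty$, and implied constants depend only on $\beta$.

### 6.1 A unimodal population

**Theorem 9** (Unimodality Does Not Suffice). *For every $\beta\ge1$ there is a unimodal density on $\mathbb R^2$, even about the origin, for which the origin does not maximize $D_\beta$.*

*Proof.* Let $Q$ be uniform on the rectangle $[-\sigma,\sigma]\times[-2,2]$. Let $Q'$ be uniform on the parallelogram $\{|y_1|\le1,\ |y_2-y_1|\le1\}$, which lies inside the rectangle. Every mixture of the two is even and unimodal. We evaluate the terms of eq. (12) at $x=0$ and at $x=x^*=(\tfrac12,\tfrac14)$.

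If $X,Y\sim Q$, then $\Pr(a_1b_1<0)=\frac12-x_1^2/(2\sigma^2)$. Lemma 12, with its second part applied to $a_1/\sigma$ and $b_1/\sigma$, gives
$$D_{QQ}(x)=\tfrac12+O(\sigma^{-2}\log\sigma).\tag{13}$$

Next let $X\sim Q$ and $Y\sim Q'$. Then $|b|\le3$, so $\Pr(|a|<|b|)=O(1/\sigma)$. By eq. (1),
$$D_{QQ'}(x)=\Pr(X\cdot b\le\tau)+O(1/\sigma),\qquad\tau=\kappa|b|^2+x\cdot b.$$
We have $|\tau-X_2b_2|\le17$ and $\mathbb EX_2=0$. Thus, whenever $|b_1|\ge17/\sigma$,
$$\Pr(X\cdot b\le\tau\mid Y)=\frac12+\frac{\tau}{2\sigma|b_1|}.$$
The remaining values of $b_1$ have probability $O(1/\sigma)$.

The variable $b_1$ has density $\frac12$ on an interval containing $[-\frac12,\frac12]$. Also, $\mathbb E[\tau\mid b_1]$ is a polynomial in $b_1$, with constant term
$$\tau_0(x)=\kappa\big((x_1-x_2)^2+\tfrac13\big)+x_2(x_1-x_2).$$
Integrating over $b_1$, we find
$$D_{QQ'}(x)=\frac12+\tau_0(x)\frac{\log\sigma}{2\sigma}+O(1/\sigma).\tag{14}$$

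Now $\tau_0(x^*)-\tau_0(0)=(1+\kappa)/16\ge1/16$. Choose $\varepsilon=\log\sigma/(32\sigma)$. Since $0\le D_{Q'Q'}\le1$, eqs. (12–14) give
$$D_\beta(x^*)-D_\beta(0)\ge2\varepsilon^2-\varepsilon^2-O(\sigma^{-2}\log\sigma).$$
As $\varepsilon^2$ has order $\sigma^{-2}\log^2\sigma$, this is positive for large $\sigma$. ∎

### 6.2 An elliptical population

One might expect Theorems 6 and 7 to be special cases of a guarantee for all $\beta$ and all elliptical distributions. There is no such guarantee.

**Theorem 10** (Elliptical Symmetry Does Not Suffice for Large $\beta$). *For every $\beta>2+\sqrt2$ there is a distribution on $\mathbb R^2$, elliptically symmetric about the origin, for which the origin does not maximize $D_\beta$.*

*Proof.* The condition on $\beta$ says that $\kappa^2>1/2$. Put $R=(1-\kappa^2)^{-1/2}$, and note that $R>2\kappa>1$.

Let $\varphi$ be a uniform angle. Let $Q$ be the law of $(\sigma\cos\varphi,\sin\varphi)$, and let $Q'$ be the law of $R/\sigma$ times this vector. The mixture with $\varepsilon=1/\sigma$ is elliptically symmetric. With $\xi=R\cos\varphi$, define
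$$h(v)=\operatorname{Leb}\{\eta>0:v\eta\le\kappa\min(v^2,\eta^2+1)\}\quad(v>0),\qquad H(t)=\mathbb E\,h(|\xi-t|).$$
Fix $t\in(0,1]$. Substituting the three limits of Lemma 13 into eq. (12), and using $\Pr(|\xi|\le t)\le t$, we obtain
$$\lim_{\sigma\to\infty}\sigma^2\big[D_\beta((t,0))-D_\beta(0)\big]\ge\tfrac2\pi\big[H(t)-H(0)\big]-2t^2.\tag{15}$$
We will show that the right side is positive for small $t$.

The conditions defining $h$ are $\eta\le\kappa v$ and $\kappa\eta^2-v\eta+\kappa\ge0$. The second always holds if $v\le2\kappa$. If $v>2\kappa$, it excludes the interval between the roots
$$\eta_\pm(v)=\frac{v\pm\sqrt{v^2-4\kappa^2}}{2\kappa}.$$
In that case $\eta_-<1<\kappa v$. Evaluating the quadratic at $\kappa v$ shows that $\eta_+\le\kappa v$ exactly when $v\le R$, with equality at $v=R$. Hence
$$h(v)=h_0(v)+\big(\eta_+(v)-\kappa v\big)\mathbf 1\{v>R\},\qquad h_0(v)=\kappa v-\kappa^{-1}\sqrt{(v^2-4\kappa^2)_+}.$$
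Let $H_0(t)=\mathbb E\,h_0(|\xi-t|)$. Since $|\xi|\le R$ and $\eta_+'\ge1/\kappa$,
$$H(t)-H(0)\ge H_0(t)-H_0(0)+(\kappa^{-1}-\kappa)\,\mathbb E\big(|\xi-t|-R\big)_+.\tag{16}$$

The density of $\xi$ is smooth except at $\pm R$, and $h_0(|\cdot|)$ is smooth except at $0$ and $\pm2\kappa$. These sets are disjoint, so a partition of unity shows that the convolution $H_0$ is smooth near zero. It is also even, and thus $H_0(t)-H_0(0)=O(t^2)$.

The expectation in eq. (16) is at least $\frac t2\Pr(\xi\le-R+\frac t2)$, which has order $t^{3/2}$. The right side of eq. (15) is therefore positive for small $t$. Fixing such a $t$ and taking $\sigma$ large completes the proof. ∎

## 7 DISCUSSION

We have shown that the lens depth locates the center of every even log-concave population and, for Euclidean comparisons, of every spherically symmetric one. In the first case the learner needs to know neither the density nor the norm behind the answers. Both assumptions do real work, since evenness and unimodality together are insufficient for every $\beta$.

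Our results leave one case of Table 1 unresolved. For $1<\beta\le2+\sqrt2$, which includes the lens depth, we do not know whether the center is recovered for all elliptical distributions that are neither log-concave nor spherical. By Theorem 10, any proof must use the value of $\beta$.

Two quantitative questions also remain. We proved monotonicity along rays only for log-concave densities, and Corollary 8 gives no rate. A lower bound on $D_2(\mu)-D_2(x)$ would supply one, and its dependence on the dimension would show when ordinal estimates of the center are practical.

## A SUPPORTING PROOFS

This appendix proves the three lemmas used above. The first is a classical computation describing a sphere as seen from an interior point.

**Lemma 11.** *Let $d\ge2$, let $Y$ be uniform on $\{|y|=r\}$, and let $|x|<r$. Put $u=(Y-x)/|Y-x|$ and $c=\sqrt{r^2-|x|^2+(x\cdot u)^2}$. Then $Y\cdot u=c$, and the density of $u$ on the unit sphere is proportional to $(c-x\cdot u)^{d-1}/c$.*

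*Proof.* Write $Y=x+\rho u$. The positive root of $|x+\rho u|^2=r^2$ is $\rho=c-x\cdot u$, so $Y\cdot u=c$. The cosine of the angle between $u$ and the normal at $Y$ is $c/r$. A solid angle $du$ at $x$ therefore cuts out an area $\rho^{d-1}(r/c)\,du$ of the sphere. ∎

The next lemma shows that, within a thin strip, the region $\Lambda$ behaves almost like an interval.

**Lemma 12.** *(i) In the plane, suppose $|a_2|,|b_2|\le3$ and $|a_1b_1|>C:=18/(1-\kappa)$. Then the condition in eq. (1) holds if and only if $a_1b_1<0$.*

*(ii) Let $\zeta,\zeta'$ be independent, with $\Pr(|\zeta|\le\epsilon)\le K\epsilon$ and $\Pr(|\zeta'|\le\epsilon)\le K\epsilon$ for all $\epsilon>0$. Then $\Pr(|\zeta\zeta'|\le\epsilon)=O_K(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* (i) If $a_1b_1<-C$, then $a\cdot b<0$. If $a_1b_1>C$, then $\min(|a|^2,|b|^2)\le a_1b_1+9$, so
$$a\cdot b-\kappa\min(|a|^2,|b|^2)\ge(1-\kappa)a_1b_1-18>0.$$

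(ii) The probability is at most $\mathbb E\min(1,K\epsilon/|\zeta|)\le\int_0^1\min(1,K^2\epsilon/v)\,dv$. ∎

Finally, we compute the limits needed for Theorem 10.

**Lemma 13.** *In the setting of the proof of Theorem 10, fix $t\in[0,1]$, and put $x=(t,0)$ and $g=\Pr(|\xi|\le t)$. As $\sigma\to\infty$,*
$$D_{Q'Q'}(x)\to\tfrac12(1-g^2),\tag{17}$$
$$\pi\sigma\big[D_{QQ'}(x)-\tfrac12\big]\to H(t)-tg,\tag{18}$$
$$\sigma^2\big[D_{QQ}(x)-D_{QQ}(0)\big]\to-2t^2/\pi^2.\tag{19}$$

*Proof.* We use two facts about $Y\sim Q$ on bounded ranges of $Y_1$. First, $Y_1$ has density $(1+O(\sigma^{-2}))/(\pi\sigma)$. Second, $Y_2=\pm(1+O(\sigma^{-2}))$, with an independent fair sign. In particular, $\omega:=\Pr(0<Y_1<t)$ satisfies $\pi\sigma\omega\to t$.

*Eq. (17).* Both points converge to the horizontal axis. There eq. (1) reduces to $a_1b_1\le0$, and equality has probability zero. The limiting probability is $2\cdot\frac{1+g}2\cdot\frac{1-g}2$.

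*Eq. (18).* Let $X\sim Q'$ and $Y\sim Q$, so that $|a_2|\le R/\sigma$ and $|b_2|\le1$. By Lemma 12(ii), applied to $a_1$ and $b_1/\sigma$, the event $|a_1b_1|\le4R/\sigma$ has probability $o(1/\sigma)$. Outside this event, and for $\sigma\ge R$:

- If $a_1b_1<0$, then eq. (1) holds.
- If $a_1b_1>0$ and eq. (1) holds, then $a_1b_1\le a_1^2+2R/\sigma$, and so $|b_1|\le2|a_1|$.

Therefore
$$D_{QQ'}(x)=\Pr(a_1b_1<0)+\Pr\big(x\in\Lambda(X,Y),\ a_1b_1>0,\ |b_1|\le2|a_1|\big)+o(1/\sigma).$$
The first term equals $\frac12-g\omega$. The second involves only bounded $Y_1$. By the two facts above and dominated convergence, $\pi\sigma$ times this term tends to $\mathbb E\,h(|\xi-t|)$.

*Eq. (19).* Let $X,Y\sim Q$, and define
$$e_\sigma(X,t)=\pi\sigma\,\mathbb E\Big[\big(\mathbf 1\{x\in\Lambda(X,Y)\}-\mathbf 1\{a_1b_1<0\}\big)\mathbf 1\{|b_1|\le|a_1|\}\ \Big|\ X\Big].$$
Since $X$ and $Y$ are exchangeable and $\Pr(a_1b_1<0)=\frac12-2\omega^2$,
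$$D_{QQ}(x)=\tfrac12-2\omega^2+\tfrac2{\pi\sigma}\,\mathbb E\,e_\sigma(X,t).$$
It suffices to show that $\pi\sigma\,\mathbb E[e_\sigma(X,t)-e_\sigma(X,0)]\to0$.

By Lemma 12(i), the integrand defining $e_\sigma$ vanishes unless $b_1^2\le|a_1b_1|\le C$. Hence $e_\sigma$ is uniformly bounded. For fixed $X_1=y\ne t$, the two facts above show that it converges to a limit $e(y-t)$, where the function $e$ does not depend on $t$.

Now suppose $|a_1|$ exceeds a large constant. Only values $|b_1|\le C/|a_1|$ contribute, and for these $|b|\le|a|$. Since $|a_1|\le2\sigma$, we have $\sigma^{-2}=O(a_1^{-2})$. Eq. (1) thus becomes
$$a_1b_1\le\kappa\mp a_2+O(a_1^{-2}),$$
according to the sign of $Y_2$. Averaging over this sign gives, uniformly in $\sigma$,
$$e_\sigma(X,t)=\kappa/|a_1|+O(|a_1|^{-3}).$$
It follows that $e(y)\to0$ as $|y|\to\infty$, and that $e_\sigma(X,t)-e_\sigma(X,0)=O(1/(1+X_1^2))$.

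The range $|X_1|>\sigma/2$ therefore contributes $O(1/\sigma)$ to $\pi\sigma\,\mathbb E[e_\sigma(X,t)-e_\sigma(X,0)]$. On the remaining range, $\pi\sigma$ times the density of $X_1$ is at most $2$ and tends pointwise to $1$. By dominated convergence, the limit is $\int[e(y-t)-e(y)]\,dy$. This integral is zero because $e$ is bounded and vanishes at infinity. ∎
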